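# Does Submodular Minimization Need More Than the Order of Values?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimization of $[0,1]$-valued submodular functions on $n$ elements when a query reveals only which of two sets has the larger value. We give a deterministic polynomial-time approximation scheme. It finds a set within $\epsilon$ of the minimum using $n^{O(\epsilon^{-5})}$ comparisons and time, with no assumption of symmetry, integrality, or bounded degree. Answers may be adversarial for gaps up to order $\epsilon^3/(n\log n)$. The algorithm recovers approximate subgradients of the Lovász extension from greedy orderings, and we show that the numerical information missing from an entire run can be described by $O_\epsilon(\log n)$ bits. As a consequence, polynomially many noisy duels reach any fixed accuracy whenever responses have an inverse-polynomial advantage above this resolution. No transfer function needs to be known, or even to exist. For sigmoid preferences, the budget is bounded uniformly over all strengths $b\ge1$, whereas 1-local queries require $e^{\Omega(b)}$ duels. If the transfer function is unknown and compared sets differ in $o(n)$ elements, the worst-case error is at least $1/2-o(1)$ at every budget.

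## 1 Introduction

A dueling oracle compares two sets and returns a random preference, whose mean is a transfer function $\rho$ of their value gap. Sho & Ito (2026) introduced submodular minimization in this model. Anonymous (2026) determined its minimax rate for a large class of known transfer functions under 1-local queries, which change at most one element. Their algorithms invert $\rho$ to estimate marginal values. The inversion matters: Anonymous (2026, Proposition 20) shows that estimates with correct signs and slightly wrong magnitudes can lead to the wrong minimizer. That paper leaves open unrestricted queries, unknown transfer functions, and misspecification.

These three directions have a common extreme case. If nothing is assumed about how preference strength depends on the gap, then duels reveal only the order of the values. Is the order enough for efficient submodular minimization?

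**An approximation scheme from comparisons.** We show that it is enough at every fixed accuracy. A deterministic algorithm returns a set $\widehat S$ with

$$f(\widehat S)\le \min_S f(S)+\epsilon\qquad\text{in time }n^{O(\epsilon^{-5})},\tag{1}$$

using comparisons alone (Theorem 3). Comparisons are invariant under increasing affine maps, so for an arbitrary real-valued submodular function the error is $\epsilon(\max f-\min f)$. To our knowledge, this is the first polynomial-time approximation scheme for general submodular minimization from comparisons. The closest earlier result, by Fox & Woodruff (2026), requires symmetry.

**Duels without a transfer function.** Majority votes turn Equation (1) into a guarantee for noisy preferences (Theorem 7). We need only that the larger value wins with some advantage $\gamma$ whenever the gap exceeds a resolution $\eta\asymp\epsilon^3/(n\log n)$. The advantage may depend arbitrarily on the pair and on the history. The budget is $n^{O(\epsilon^{-5})}\gamma^{-2}$, with absolute constants. Thus saturation and flatness away from ties do not enter the bound.

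| Feedback | Objective | Error | Queries | Source |
|---|---|---|---|---|
| Values | Submodular | $\epsilon$ | $\widetilde O(n/\epsilon^2)$ | Axelrod et al. (2020) |
| 1-local duels, known sigmoid | Submodular | $\epsilon$ | $\Theta_b(n^3/\epsilon^2)$ | Anonymous (2026) |
| Comparisons | Symmetric submodular | $0$ | $O(n^3)$ | Fox & Woodruff (2026) |
| Comparisons | Submodular | $\epsilon$ | $n^{O(\epsilon^{-5})}$ | Theorem 3 |
| Duels with advantage $\gamma$ | Submodular | $\epsilon$ | $n^{O(\epsilon^{-5})}\gamma^{-2}$ | Theorem 7 |

Table 1: Query bounds for $[0,1]$-valued objectives. The third row minimizes over nonempty proper subsets.

**Local and coarse comparisons.** The algorithm compares distant sets and resolves polynomially small gaps. Both features are necessary. With an unknown transfer function, queries that change at most $k$ elements leave error at least $1/2-k/n$ (Proposition 8). Comparisons with constant resolution require exponentially many queries (Proposition 9).

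**Proof strategy.** It is easy to estimate values to constant accuracy by guessing a few reference sets and their values. This does not suffice, because the errors accumulate over the $n$ marginals in a subgradient. We therefore split each Lovász chain into a constant number of blocks and order each block greedily, largest marginal first. The values along a block are then concave, so $O_\epsilon(\log n)$ of them determine its marginals approximately in $\ell_1$.

We estimate these values against a table of reference sets. If subgradient descent fails, its own chains pass through values that the table does not cover, and we use those chains to repair the table. A repair near the end of a block costs $O_\epsilon(\log\log n)$ bits and is needed $O_\epsilon(\log\log n)$ times. A repair using a whole block costs $O_\epsilon(\log n)$ bits and is needed $O_\epsilon(1)$ times. We can therefore enumerate all repair sequences.

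### 1.1 Related Work

**Submodular minimization.** Projected subgradient descent on the Lovász extension is a standard method for additive approximation (Hazan & Kale, 2012; Bach, 2013). Chakrabarty et al. (2017) and Axelrod et al. (2020) reduce its cost with exact values. Ito (2019) treats noisy values. Sho & Ito (2026) and Anonymous (2026) recover numerical marginals from duels using a known transfer function. We use the same descent method with a different source of marginals.

**Optimization from comparisons.** Cohen-Addad et al. (2026) optimize linear objectives over arbitrary set families with $\widetilde O(n^2)$ comparisons, possibly in exponential time. They mention submodular objectives as a further setting, and observe that the signs of Lovász subgradients are insufficient. Fox & Woodruff (2026) solve the symmetric case exactly by a greedy ordering and contraction. Comparisons also suffice for the optimal approximation ratio in matroid-constrained maximization (arXiv:2612.48037). Convex optimization from comparisons relies on queries at nearby points (Jamieson et al., 2012; Saha et al., 2025), which a set oracle does not provide.

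**Techniques used here.** Selection from imprecise comparisons is due to Ajtai et al. (2016). Our reduction to small marginals adapts the decomposition of Gupta et al. (2011). Chakrabarty et al. (2023) use a related enumeration for integer-valued minimization. Balcan et al. (2016) use reference sets to predict comparisons. The geometric partition of a monotone sequence follows Birgé (1987), and Lemma 5 uses the classical lattice-path encoding of Lipschitz functions. The new ingredients are the marginal estimator of Lemma 4 and the repair argument of Lemma 6.

## 2 Model and Reduction

Let $n\ge2$, let $f:2^{[n]}\to[0,1]$ be submodular, and put $f^\star=\min_Sf(S)$. We write $S+e$ and $S-e$ for adding and removing an element. Logarithms are natural, and unindexed $O(\cdot)$ hides absolute constants.

An *$\eta$-comparison oracle* receives two sets and declares one of them larger. Its answer must be correct when their values differ by more than $\eta$. Otherwise the answer may be chosen by an adaptive adversary. A query $(A,B)$ is *$k$-local* if $|A\triangle B|\le k$. Queries are unrestricted except in Proposition 8.

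**Lemma 1** (Selection; Ajtai et al., 2016)**.** *Given $N$ sets, $O(N^2)$ comparisons select one whose value is within $2\eta$ of their maximum, or of their minimum. With $O(N^3)$ comparisons they can be listed so that no entry exceeds an earlier entry by more than $2\eta$.*

We use the words *select* and *sort* for these procedures.

**Small marginals.** An interval $[A,B]$ consists of the sets between $A$ and $B$.

**Lemma 2** (Reduction to small marginals)**.** *Let $0<\tau\le1$ and $2\eta\le\tau$. In time $n^{O(1/\tau)}$, comparisons produce a list of intervals. One of them contains a minimizer of $f$ and has all its marginals in $[-2\tau,2\tau]$.*

On an interval $[A,B]$ we work with $S\mapsto f(A\cup S)$ on $V=B\setminus A$, and again call this function $f$.

**Greedy vectors.** An ordering of $V$ defines a chain of prefixes. Its greedy vector $g$ assigns to each element its marginal along this chain. We use the standard facts

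$$\langle g,\mathbf 1_X\rangle\le f(X)-f(\varnothing)\quad(X\subseteq V),\qquad \|g\|_1\le2.\tag{2}$$

If $w\in[0,1]^V$ is nonincreasing along the ordering, then $f(\varnothing)+\langle g,w\rangle$ is a convex combination of the chain values. Appendix A proves these facts and both lemmas.

## 3 An Approximation Scheme from Comparisons

**Theorem 3** (Minimization from order alone)**.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$ and $\eta\le c\epsilon^3/(n\log n)$. A deterministic algorithm, given an $\eta$-comparison oracle for any submodular $f:2^{[n]}\to[0,1]$, returns a set of value at most $f^\star+\epsilon$. Its running time and number of comparisons are $n^{O(\epsilon^{-5})}$, whatever answers it receives.*

**Parameters.** Let $m=\lceil C_0/\epsilon\rceil$ for a sufficiently large absolute constant $C_0\ge20$. Set

$$\alpha=\frac1m,\qquad \tau=\alpha^4,\qquad \delta=\frac{\alpha^3}{\lceil\log n\rceil},\qquad \eta=\frac{\delta}{2n},\tag{3}$$

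$$\delta_1=4\delta+\frac{\alpha^3}{\log(1/\delta)},\qquad J=\frac2\delta,\qquad K=nm^2.$$

An oracle with a smaller tolerance is also an $\eta$-comparison oracle. If $n<m^4$, we select a minimum among all $2^n$ sets. Otherwise $2\eta\le\tau$, and we apply the following procedure to every interval from Lemma 2. In the analysis we consider the interval that contains a minimizer and has marginals bounded by $2\tau$.

**Ladders.** Given $w\in[0,1]^V$, round each coordinate down to a multiple of $\alpha$. Elements with equal rounded coordinates form a block. Process the at most $m+1$ blocks in decreasing order. For a block of size $\ell$, let $S_0$ be the union of the earlier blocks. Obtain $S_j$ by selecting a maximum among the sets $S_{j-1}+e$, where $e$ ranges over the unused elements of the block. We call $(S_0,\dots,S_\ell)$ a *ladder*.

The ladders concatenate to a chain. Its greedy vector $g$ satisfies, for every minimizer $X$,

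$$\min_{S\text{ on the chain}}f(S)-f^\star\le\langle g,w-\mathbf 1_X\rangle+2\alpha.\tag{4}$$

To see this, apply Equation (2) and the convex-combination property to the rounded vector.

**Checkpoints.** Put $t_j=\min\{j,\ell-j\}$. Define $j_0=0$ and $j_{r+1}=j_r+1+\lfloor\alpha j_r\rfloor$. A position $j\in\{0,\dots,\ell\}$ is a *checkpoint* if $t_j\in\{j_0,j_1,\dots\}$. Consecutive checkpoints $a<b$ delimit a *group* of steps $(a,b]$.

**Reference tables.** Let $\Lambda=\{0,\delta,2\delta,\dots,1\}$. A *table* consists of a set of labels $Z\subseteq\Lambda$ and a reference set $R_z\subseteq V$ for each $z\in Z$. It is *valid* if $|f(R_z)-z|\le7\delta$ for every $z\in Z$. The algorithm does not test validity.

**The marginal estimator.** For $z\in Z$, let $\omega_z$ be the length of the set of real numbers that are within $\alpha^2$ of $z$ and have $z$ as their nearest label. Compare $R_z$ with $S_j$ at every checkpoint $j$. Let $I_z$ be the smallest interval of checkpoints containing all those at which $S_j$ is declared larger. It may be empty. Define

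$$\widetilde u_j=\sum_{z\in Z}\omega_z\mathbf 1\{j\in I_z\}\quad\text{at checkpoints},\qquad \widetilde g_j=\frac{\widetilde u_b-\widetilde u_a}{b-a}\quad\text{on each group }(a,b].\tag{5}$$

The number $\widetilde g_j$ estimates $g_j=f(S_j)-f(S_{j-1})$.

Let $z_j$ be a point of $\Lambda$ nearest to $f(S_j)$. We call the ladder *calibrated* if both of the following hold:

- **(C1)** $\operatorname{dist}(f(S_j),Z)\le\delta_1$ whenever $t_j\le J$.
- **(C2)** $|\{z_0,\dots,z_\ell\}\setminus Z|\le\alpha^2/\delta$.

The first condition asks for coarse coverage of every value near the ends of the ladder. The second asks for fine coverage, apart from a set of values of small total length.

**Lemma 4** (Marginals from comparisons)**.** *For a valid table and a calibrated ladder,*

$$\sum_{j=1}^\ell|g_j-\widetilde g_j|\le4\alpha\sum_{j=1}^\ell|g_j|+O(\alpha^2).\tag{6}$$

The right side has no factor depending on the length of the ladder. Summing over blocks and using Equation (2), we obtain $\|g-\widetilde g\|_1\le C_1\alpha$ whenever all ladders are calibrated, for an absolute constant $C_1$.

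**A run.** Given a table, start at $w_1=\mathbf 1/2$ and perform $K$ iterations. At iteration $t$, build the ladders for $w_t$ and assemble their estimates into a vector $\widetilde g^{(t)}$. Replace this vector by zero if its $\ell_1$ norm exceeds three. Then set

$$w_{t+1}=\operatorname{Proj}_{[0,1]^V}\bigl(w_t-\tfrac\alpha6\widetilde g^{(t)}\bigr).$$

The run *succeeds* if one of its chains contains a set of value at most $f^\star+\epsilon/2$.

**Repairs.** A failed run with a valid table must contain many uncalibrated ladders. The next lemma lets us guess all the values on one ladder at once.

**Lemma 5** (Few value profiles)**.** *For each $\ell\le n$, we can enumerate a family $\mathcal N_\ell$ of $2^{O(1/\delta)}$ sequences in time $2^{O(1/\delta)}$. For every ladder of length $\ell$, some $\widehat u\in\mathcal N_\ell$ satisfies $|\widehat u_j-f(S_j)|\le3\delta$ for all $j$.*

After a run, we extend its table in every one of the following ways.

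- *Bulk repair.* Choose a ladder from the run and a sequence $\widehat u\in\mathcal N_\ell$. For each $z\in\Lambda\setminus Z$ within $4\delta$ of some $\widehat u_j$, add the label $z$ with $R_z=S_j$ for one such $j$.
- *Single repair.* List the sets $S_j$ with $t_j\le J$ from all ladders of the run, keeping repetitions, and sort the list. Put $s=\lceil\alpha\delta K/3\rceil$. Choose an entry whose position is divisible by $s$, and add it with any label in $\Lambda\setminus Z$.

There are $2^{O(1/\delta)}$ bulk repairs but only $O(\delta^{-4})$ single repairs.

**Lemma 6** (Progress)**.** *If a run with a valid table fails, then at least one of the following holds:*

- *(i) Some bulk repair gives a valid table with more than $\alpha^2/\delta$ new labels.*
- *(ii) Some single repair gives a valid table whose new label is farther than $\delta_1/2$ from every old label.*

**From repairs to the theorem.** Start with the empty table. Explore all sequences containing at most $P_1=\lceil2/\delta_1\rceil+1$ single repairs and at most $P_2=2m^2$ bulk repairs, performing a run for each table. Finally, select a minimum among all chain sets from all runs and all intervals.

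Neither kind of progress can occur more often than its cap allows, so some run succeeds. The logarithm of the number of runs is

$$O\bigl(P_1\log(1/\delta)+P_2/\delta\bigr)=O(\epsilon^{-5}\log n).\tag{7}$$

Appendix B proves Lemmas 4 and 5. Appendix C proves Lemma 6 and completes the proof of Theorem 3.

## 4 Duels without a Transfer Function

A duel between $A$ and $B$ returns $Y\in\{-1,1\}$. We say that the duels have *advantage $\gamma$ at resolution $\eta$* if

$$\operatorname{sgn}\bigl(f(A)-f(B)\bigr)\,\mathbb E[Y\mid A,B,\text{history}]\ge\gamma\qquad\text{whenever }|f(A)-f(B)|>\eta.\tag{8}$$

Larger gaps need not give stronger preferences, and repeated duels need not have the same law.

**Theorem 7** (Arbitrary preference strengths)**.** *There are absolute constants $c',C>0$ with the following property. Suppose Equation (8) holds with $\gamma\in(0,1]$ and $\eta=c'\epsilon^3/(n\log n)$. An algorithm given only $n$, $\epsilon$, and $T$ uses at most $T$ duels and has expected suboptimality at most $\epsilon$ whenever*

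$$T\ge n^{C\epsilon^{-5}}\gamma^{-2}.\tag{9}$$

In the model of Anonymous (2026), the mean response is $\rho(f(A)-f(B))$, where $\rho:[-1,1]\to(-1,1)$ is continuous and strictly increasing with $\rho(0)=0$. Randomizing the query orientation replaces $\rho$ by its odd part $\Gamma$. Hence Theorem 7 applies to every transfer function with $\gamma=\Gamma(\eta)$. The budget depends on $\rho$ only through this single value near zero.

For the sigmoid $\rho_b(\theta)=\tanh(b\theta/2)$ with $b\ge1$, we have $\Gamma(\eta)\ge\eta/4$. Therefore $n^{O(\epsilon^{-5})}$ duels suffice, uniformly in $b$ and without knowledge of $b$.

## 5 Local and Coarse Comparisons

Neither conclusion of Section 4 is possible with local queries.

**Proposition 8** (Local queries)**.**

- *(i) Let $1\le k\le n/2$. Every algorithm that uses $k$-local duels and is not given $\rho$ has worst-case expected suboptimality at least $1/2-k/n$, at every budget.*
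- *(ii) For a known sigmoid of strength $b$ and $n=2$, every algorithm using $T$ 1-local duels has worst-case expected suboptimality at least $1/4-Te^{-b/2}$.*

The second part specializes the two-element construction of Anonymous (2026, Section 5). The next proposition uses the standard hidden-set concentration argument, as in Svitkina & Fleischer (2011).

**Proposition 9** (Coarse comparisons)**.** *Every randomized algorithm making $T$ queries to an $\eta$-comparison oracle has worst-case expected suboptimality at least $1/4-4Te^{-n\eta^2/2}$. This holds even if each query also returns both values with additive error at most $\eta/2$.*

Thus a polynomial-time algorithm with small constant error needs $\eta=O(\sqrt{\log n/n})$. The proposition also explains why guessing values to constant accuracy cannot by itself prove Theorem 3.

## 6 Discussion

Preference strengths carry information that local queries cannot replace. With unrestricted queries, their absence costs only a polynomial in the dimension at each fixed accuracy. Greedy ordering reduces a long vector of marginals to a short concave profile, and different profiles share a common scale of values. Calibrating a few of them is therefore enough for an entire run.

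The dependence on accuracy is the main limitation. Theorem 3 is not a fully polynomial scheme, and Theorem 7 does not give a sharp rate in $T$. When a regular transfer function is known, the algorithms of Anonymous (2026) are much more efficient. We leave open whether comparisons permit time polynomial in both $n$ and $1/\epsilon$, or exact minimization in polynomial time.

## References

Miklós Ajtai, Vitaly Feldman, Avinatan Hassidim, and Jelani Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 12(2), 2016.

Anonymous. When do nonlinear preferences slow submodular minimization? Under review at ICLR 2027, 2026.

arXiv:2612.48037. Submodular maximization with comparison oracle: Continuous greedy without values. Preprint.

Brian Axelrod, Yang P. Liu, and Aaron Sidford. Near-optimal approximate discrete and continuous submodular function minimization. In *SODA*, 2020.

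Francis Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6(2–3), 2013.

Maria-Florina Balcan, Ellen Vitercik, and Colin White. Learning combinatorial functions from pairwise comparisons. In *COLT*, 2016.

Lucien Birgé. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 15(3), 1987.

Deeparnab Chakrabarty, Yin Tat Lee, Aaron Sidford, and Sam Chiu-wai Wong. Subquadratic submodular function minimization. In *STOC*, 2017.

Deeparnab Chakrabarty, Andrei Graur, Haotian Jiang, and Aaron Sidford. Parallel submodular function minimization. In *NeurIPS*, 2023.

Vincent Cohen-Addad, Tommaso d'Orsi, Anupam Gupta, Guru Guruganesh, Euiwoong Lee, Renato Paes Leme, Debmalya Panigrahi, Madhusudhan Reddy Pittu, Jon Schneider, and David P. Woodruff. Combinatorial optimization using comparison oracles. In *STOC*, 2026. arXiv:2511.15142.

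James Fox and David P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.

Anupam Gupta, Moritz Hardt, Aaron Roth, and Jonathan Ullman. Privately releasing conjunctions and the statistical query barrier. In *STOC*, 2011.

Elad Hazan and Satyen Kale. Online submodular minimization. *Journal of Machine Learning Research*, 13, 2012.

Shinji Ito. Submodular function minimization with noisy evaluation oracle. In *NeurIPS*, 2019.

Kevin G. Jamieson, Robert D. Nowak, and Benjamin Recht. Query complexity of derivative-free optimization. In *NeurIPS*, 2012.

Aadirupa Saha, Tomer Koren, and Yishay Mansour. Dueling convex optimization with general preferences. In *ICML*, 2025.

Kaien Sho and Shinji Ito. Submodular function minimization with dueling oracle. In *ICLR*, 2026.

Zoya Svitkina and Lisa Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

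## A Auxiliary Facts

### A.1 Selection

*Proof of Lemma 1.* Compare every pair once, and let $A$ be an entry with the most wins. Suppose $B$ beat $A$. Then $A$ beat some entry that beat $B$, since otherwise $B$ would have more wins than $A$. Hence $f(A)\ge f(B)-2\eta$ for every entry $B$. Counting losses selects a minimum. Repeatedly extracting a maximum gives the sorted list. ∎

### A.2 Greedy vectors

For $e\in X$, submodularity bounds $g_e$ by the marginal of $e$ after only its predecessors in $X$. Summing gives the first inequality in Equation (2). Applying it to $X=\{e:g_e>0\}$ gives

$$\|g\|_1=2\langle g,\mathbf 1_X\rangle-\langle g,\mathbf 1_V\rangle\le2f(X)-f(\varnothing)-f(V)\le2.$$

Finally, index $w$ along the ordering and put $w_0=1$ and $w_{|V|+1}=0$. If $B_j$ is the prefix of length $j$, summation by parts gives $f(\varnothing)+\langle g,w\rangle=\sum_{j=0}^{|V|}(w_j-w_{j+1})f(B_j)$.

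### A.3 Small marginals

*Proof of Lemma 2.* Enumerate all $A_0\subseteq B_0$ with $|A_0|\le1/\tau$ and $|[n]\setminus B_0|\le1/\tau$. Sort the elements $e\in B_0\setminus A_0$ once by $f(A_0+e)$ and once by $f(B_0-e)$. For every disjoint pair consisting of a prefix $D^+$ of the first list and a prefix $D^-$ of the second, output the interval $[A_0\cup D^-,\,B_0\setminus D^+]$.

Fix a minimizer $X$. Starting from $A_0=\varnothing$, add elements of $X$ as long as some addition raises the value by more than $\tau$. Starting from $B_0=[n]$, delete elements outside $X$ as long as some deletion raises the value by more than $\tau$. Each process takes at most $1/\tau$ steps, so the resulting pair is enumerated.

Let $D^+$ be the longest prefix of the first list on which $f(A_0+e)-f(A_0)>\tau$. It is disjoint from $X$. By Lemma 1, every remaining element has $f(A_0+e)-f(A_0)\le\tau+2\eta$. Likewise, let $D^-$ be the longest prefix of the second list on which $f(B_0-e)-f(B_0)>\tau$. It is contained in $X$, and every remaining element has $f(B_0-e)-f(B_0)\le\tau+2\eta$.

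The resulting interval contains $X$. If $e\notin S$ and both $S$ and $S+e$ lie in it, then submodularity gives

$$-2\tau\le f(B_0)-f(B_0-e)\le f(S+e)-f(S)\le f(A_0+e)-f(A_0)\le2\tau.\qquad∎$$

## B Estimating the Marginals of a Ladder

Fix a ladder $(S_0,\dots,S_\ell)$. Norms in this appendix are taken over its $\ell$ steps.

### B.1 A concave profile

The element added at step $j$ was available at every step $i<j$. Lemma 1 and submodularity therefore give $g_j\le g_i+2\eta$. Define

$$h_j=\min_{i\le j}g_i,\qquad u_j=f(S_0)+h_1+\dots+h_j.$$

Then $u$ is concave and $0\le g_j-h_j\le2\eta$. Since $2n\eta=\delta$,

$$\|g-h\|_1\le\delta,\qquad |f(S_j)-u_j|\le\delta.\tag{10}$$

Put $t_j'=\min\{j,\ell+1-j\}$. If $h_j\ge0$, then $jh_j\le u_j-u_0\le2$. If $h_j<0$, then $(\ell+1-j)|h_j|\le u_{j-1}-u_\ell\le2$. Each $h_j$ is also a marginal of $f$. Hence

$$|h_j|\le\min\{2\tau,\,2/t_j'\}.\tag{11}$$

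### B.2 Properties of the checkpoints

For $r\ge1$ we have $j_r\ge(1+\alpha)^{r-1}$, and each $j_r$ equals $t_p$ for at most two checkpoints $p$. Thus, for $x\ge2$,

$$\#\{p:t_p\le x\}=O(\alpha^{-1}\log x),\qquad \sum_{p:\,t_p\ge1}t_p^{-1/4}=O(\alpha^{-1}),\tag{12}$$

where $p$ ranges over checkpoints.

Every group $(a,b]$ satisfies

$$b-a=1\qquad\text{or}\qquad b-a\le4\alpha\min\{t_a,t_b\}.\tag{13}$$

Indeed, write $\min\{t_a,t_b\}=j_r$. A group within one half of the ladder has length $1+\lfloor\alpha j_r\rfloor$. A group straddling the middle has length less than $2+2\lfloor\alpha j_r\rfloor$. The length is therefore one if $\alpha j_r<1$, and at most $4\alpha j_r$ otherwise.

We have $t_j\ge\min\{t_a,t_b\}$ for $a\le j\le b$. Equation (13) and summation by parts give

$$\sum_{(a,b]}(b-a)(h_{a+1}-h_b)\le4\alpha\sum_{j=1}^{\ell-1}t_j(h_j-h_{j+1})=4\alpha\sum_{j=1}^{\ell}(t_j-t_{j-1})h_j\le4\alpha\|h\|_1.\tag{14}$$

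### B.3 Accuracy of the estimator

*Proof of Lemma 4.* Replacing $h$ by its average on each group changes it in $\ell_1$ by at most the left side of Equation (14). Together with Equation (10), this gives

$$\|g-\widetilde g\|_1\le4\alpha\|g\|_1+2\delta+\sum_{(a,b]}\bigl|(u_b-u_a)-(\widetilde u_b-\widetilde u_a)\bigr|.\tag{15}$$

It remains to bound the last sum by $O(\alpha^2)$.

*Reduction to levels.* Condition (C1) implies $Z\ne\varnothing$. For $y\in\mathbb R$, let $z(y)$ be the nearest label, breaking ties downward, and put $d(y)=|y-z(y)|$. Define two functions on the checkpoints by

$$\chi_y(j)=\mathbf 1\{u_j>y\},\qquad \widetilde\chi_y(j)=\mathbf 1\{d(y)\le\alpha^2\}\,\mathbf 1\{j\in I_{z(y)}\}.$$

Then $u_b-u_a=\int[\chi_y(b)-\chi_y(a)]\,dy$, and the same identity relates $\widetilde u$ to $\widetilde\chi_y$. Both functions are indicators of intervals of checkpoints, the first because $u$ is concave. Their difference therefore has total variation at most four. Call $y$ *bad* if this difference is not constant. The last sum in Equation (15) is at most four times the measure of the bad levels.

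Let $r(y)$ be the minimum of $|y-u_j|$ over checkpoints. We claim that

$$d(y)\le\alpha^2\ \text{ and }\ r(y)>d(y)+9\delta\quad\Longrightarrow\quad y\text{ is not bad}.\tag{16}$$

Under these conditions, at every checkpoint $u_j-z(y)$ has the sign of $u_j-y$ and magnitude greater than $9\delta$. By validity and Equation (10), $f(S_j)-f(R_{z(y)})$ has that same sign and magnitude greater than $\delta>\eta$. All these comparisons are correct, so $\widetilde\chi_y=\chi_y$.

*Exceptional levels.* Let $u^{\max}$ be the largest checkpoint value of $u$. The smallest is $u^{\min}=\min\{u_0,u_\ell\}$. Let $E$ consist of the points within $2\alpha^2$ of $\{u_0,u_\ell,u^{\max}\}$ and the points within $3\delta$ of $\{z_0,\dots,z_\ell\}\setminus Z$. By (C2), its measure is at most $18\alpha^2$. Fix a bad level $y\notin E$.

We first show that $y\in[u^{\min},u^{\max}]$. Otherwise $\chi_y$ is constant and $r(y)>2\alpha^2\ge\alpha^2+9\delta$. If $d(y)\le\alpha^2$, this contradicts Equation (16). If $d(y)>\alpha^2$, then $\widetilde\chi_y=0$, and again $y$ is not bad.

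Consequently $y$ lies between $u_{j-1}$ and $u_j$ for some step $j$. We claim that every such step satisfies

$$d(y)\le3\delta+|h_j|+\delta_1\mathbf 1\{t_j'\le J\}.\tag{17}$$

We have $|y-f(S_j)|\le|h_j|+\delta$. If $t_j'\le J$, then $t_j\le J$, and (C1) proves the claim. If $t_j'>J$, then $|h_j|\le\delta$ by Equation (11), so $|y-z_j|\le3\delta$. Since $y\notin E$, we have $z_j\in Z$, which proves the claim in this case.

*The remaining bad levels lie near checkpoints.* Equation (17) gives $d(y)\le3\delta+2\tau+\delta_1\le10\alpha^3\le\alpha^2$. By Equation (16),

$$r(y)\le d(y)+9\delta\le2\alpha^2.\tag{18}$$

Let $p$ be a checkpoint attaining $r(y)$. Since $y\notin E$, the value $u_p$ is none of $u_0,u_\ell,u^{\max}$. Thus $p$ is an interior checkpoint. By concavity, its two neighboring checkpoints have values strictly on opposite sides of $u_p$. Because $u_p$ is the checkpoint value nearest to $y$, the level $y$ lies between $u_p$ and one of these neighboring values.

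We may therefore take the step $j$ in Equation (17) from a group adjacent to $p$. Equation (13) and $4\alpha\le1/2$ give $t_j'\ge t_p/2$. By Equation (11),

$$|h_j|\le\min\{2\tau,4/t_p\}\le4\tau^{3/4}t_p^{-1/4}=4\alpha^3t_p^{-1/4}.$$

Combining this with Equations (17) and (18), and substituting for $\delta_1$, yields

$$|y-u_p|\le16\delta+4\alpha^3t_p^{-1/4}+\frac{\alpha^3}{\log(1/\delta)}\mathbf 1\{t_p\le2J\}.$$

Sum these radii over the interior checkpoints. By Equation (12), the bad levels outside $E$ have measure

$$O\left(\frac{\delta\log n}{\alpha}+\alpha^2+\frac{\alpha^2\log(2J)}{\log(1/\delta)}\right)=O(\alpha^2).\qquad∎$$

### B.4 Encoding a profile

*Proof of Lemma 5.* Extend $u$ linearly to the real interval $[0,\ell]$. Divide each group $(a,b]$ into

$$1+\Bigl\lfloor(b-a)\max_{a<j\le b}|h_j|/\delta\Bigr\rfloor$$

equal parts. The function $u$ varies by at most $\delta$ on each part. Since $h$ is nonincreasing,

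$$(b-a)\max_{a<j\le b}|h_j|\le\sum_{a<j\le b}|h_j|+(b-a)(h_{a+1}-h_b).$$

We have $\|h\|_1\le3$ by Equations (2) and (10). Equations (12) and (14) then bound the total number of parts by $O(1/\delta)$.

The integers $\lfloor u/\delta\rfloor$ at consecutive division points differ by $-1$, $0$, or $1$. Record $\lfloor u_0/\delta\rfloor$ and these differences, with a separator after each group. The record consists of one of $1/\delta+1$ initial values and a word of length $O(1/\delta)$ over four symbols. The checkpoints depend only on $\ell$, so the record determines the division points.

Decode it by setting $\widehat u_j=\delta\lfloor u(x)/\delta\rfloor$, where $x$ is the last division point not exceeding $j$. Then $|\widehat u_j-u_j|\le2\delta$, and Equation (10) gives the required accuracy. Let $\mathcal N_\ell$ consist of the decodings of all well-formed records within the length bound. ∎

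## C Proof of the Approximation Scheme

Take $C_0\ge2(C_1+10)$, where $C_1$ is the constant following Lemma 4.

### C.1 A failed run permits progress

*Proof of Lemma 6.* Fix a minimizer $X$. We have $\|w_1-\mathbf 1_X\|_2^2\le n/4$ and $\|\widetilde g^{(t)}\|_2\le3$. Expanding $\|w_{t+1}-\mathbf 1_X\|_2^2$, using nonexpansiveness of projection, and summing gives

$$\sum_{t=1}^K\langle\widetilde g^{(t)},w_t-\mathbf 1_X\rangle\le\frac{n/4}{2(\alpha/6)}+\frac{\alpha}{12}\cdot9K=\frac32\alpha K.$$

If all ladders at an iteration are calibrated, its estimate has $\ell_1$ error at most $C_1\alpha\le1$ and is not replaced by zero. At every other iteration the error is at most five. Suppose fewer than $\alpha K$ iterations contain an uncalibrated ladder. Average Equation (4) over the run and use $\|w_t-\mathbf 1_X\|_\infty\le1$. Some chain set then has suboptimality at most

$$\tfrac32\alpha+2\alpha+C_1\alpha+5\alpha\le\epsilon/2.$$

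The run failed, so at least $\alpha K$ iterations contain an uncalibrated ladder.

*Case 1: some ladder violates (C2).* Apply the bulk repair with this ladder and the sequence $\widehat u$ from Lemma 5. Every new label is within $4\delta+3\delta$ of the value of its reference set, so the table remains valid. Every $z_j$ is within $4\delta$ of $\widehat u_j$ and is a label after the repair. More than $\alpha^2/\delta$ of these labels are new, which proves (i).

*Case 2: every ladder satisfies (C2).* Then at least $\alpha K$ ladders violate (C1). Hence at least $\alpha K$ entries of the single-repair list have values in

$$\{y\in\mathbb R:\operatorname{dist}(y,Z)>\delta_1\}.$$

This set is a union of at most $|Z|+1\le3/\delta$ intervals. One of them, say $I$, contains the values of at least $s$ entries. Between the first and last of their positions in the sorted list, inclusively, there is a position divisible by $s$. By Lemma 1, the entry at that position has value within $2\eta$ of $I$. Label it with a nearest point of $\Lambda$. The table remains valid, and the distance from the new label to $Z$ exceeds

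$$\delta_1-2\eta-\delta/2\ge\delta_1/2.$$

This proves (ii). ∎

### C.2 Correctness and running time

*Proof of Theorem 3.* If $n<m^4$, selection among all sets has error at most $2\eta$ and takes time $n^{O(m^4)}$. Otherwise consider the good interval from Lemma 2.

The empty table is valid. Starting from it, follow a repair supplied by Lemma 6 whenever the current run fails. The labels introduced by single repairs lie in $[0,1]$ and are pairwise more than $\delta_1/2$ apart. There can be at most $P_1$ of them. Each bulk repair adds more than $\alpha^2/\delta$ of the at most $2/\delta$ possible labels, so there can be at most $P_2$ bulk repairs.

Thus this sequence is finite and stays within the explored family. It ends at a successful run. The argument uses only the guarantee on each answer, so it also holds against an adaptive adversary. The final selection returns a set of value at most $f^\star+\epsilon/2+2\eta\le f^\star+\epsilon$.

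A run has at most $K(m+1)$ ladders. It therefore has $K(m+1)2^{O(1/\delta)}=2^{O(1/\delta)}$ bulk repairs. The number of single repairs is at most

$$\frac{K(m+1)(2J+2)}{s}\left(\frac1\delta+1\right)=O(m^2\delta^{-3})=O(\delta^{-4}).$$

There are at most $2^{P_1+P_2+1}$ sequences of repair types. The logarithm of the number of runs per interval is consequently

$$O\bigl(P_1\log(1/\delta)+P_2/\delta\bigr)=O\bigl(m^3\log^2(m\lceil\log n\rceil)+m^5\log n\bigr)=O(m^5\log n).$$

There are $n^{O(m^4)}$ intervals. Each run and each sorted list takes time polynomial in $n$ and $m$, using rational numbers of polynomial length. The final selection is quadratic in the number of chain sets. None of these counts depends on the answers being correct. The total time is $n^{O(m^5)}=n^{O(\epsilon^{-5})}$. ∎

## D Duels and Lower Bounds

### D.1 Majority votes

*Proof of Theorem 7.* Run the algorithm of Theorem 3 with accuracy $\epsilon/2$, and take $c'=c/8$. Let $Q=n^{O(\epsilon^{-5})}$ bound its number of comparisons. Answer each comparison by a majority of $N=\lfloor T/Q\rfloor$ duels.

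For a gap exceeding $\eta$, Equation (8) and the Azuma–Hoeffding inequality bound the conditional error probability by $e^{-N\gamma^2/2}$. With probability at least $1-Qe^{-N\gamma^2/2}$, all answers are therefore legal for an $\eta$-comparison oracle. The expected suboptimality is at most $\epsilon/2+Qe^{-N\gamma^2/2}$. This is at most $\epsilon$ once $N\ge2\gamma^{-2}\log(2Q/\epsilon)$, which Equation (9) ensures for sufficiently large $C$. ∎

### D.2 Local queries

*Proof of Proposition 8.* For (i), take $0<\lambda<1/k$ and define

$$F_\lambda(S)=\mathbf 1\{S\ne\varnothing\}-\lambda\max\{|S|-k,0\}.$$

This is a concave function of $|S|$, hence submodular. Let $f_\lambda$ be its increasing affine rescaling onto $[0,1]$.

Before rescaling, a $k$-local query between $\varnothing$ and a nonempty set has gap $\pm1$. Every other $k$-local query has gap $i\lambda$, where the integer $i\in[-k,k]$ does not depend on $\lambda$. Let $0<x_1<\dots<x_{k+1}\le1$ be the rescaled versions of $\lambda,\dots,k\lambda,1$. Choose an odd, strictly increasing, piecewise linear transfer function with $\rho_\lambda(x_i)=i/(k+3)$. The response law of each permitted query is then the same for all $\lambda$.

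Let $q$ be the resulting probability that the algorithm outputs $\varnothing$. As $\lambda\downarrow0$, the suboptimality of every nonempty set tends to one. As $\lambda\uparrow1/k$, the suboptimality of $\varnothing$ tends to $d=(n-2k)/(n-k)$. The worst-case expected suboptimality is thus at least

$$\max\{1-q,qd\}\ge\frac{d}{1+d}=\frac{n-2k}{2n-3k}\ge\frac12-\frac kn.$$

For (ii), let $f_0$ and $f_1$ equal one on both singletons. On $(\varnothing,\{1,2\})$, give them the values $(0,1/2)$ and $(1/2,0)$, respectively. Both are submodular with minimum zero. Every 1-local query between distinct sets has a gap of magnitude at least $1/2$, with the same sign under both functions.

If these responses always equaled the sign of the gap, the output law would be the same under both functions. Since $f_0+f_1\ge1/2$, the average suboptimality would be at least $1/4$. Each actual response differs from the sign with probability at most $e^{-b/2}$. A coupling and a union bound finish the proof. ∎

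### D.3 Coarse comparisons

*Proof of Proposition 9.* Draw $v$ uniformly from $\{-1,1\}^n$ and put

$$f_v(S)=\frac12+\frac1{2n}\sum_{e\in S}v_e.$$

Then $\mathbb Ef_v^\star=1/4$. When both queried values are within $\eta/2$ of $1/2$, let the oracle declare the first set larger and report $1/2$ for both values. Call this the default answer. Otherwise let it answer exactly.

Fix the algorithm's random seed. If all answers are default, it queries at most $2T$ fixed sets and outputs a fixed set $S^\circ$, with $\mathbb Ef_v(S^\circ)=1/2$. By Hoeffding's inequality, each queried value differs from $1/2$ by more than $\eta/2$ with probability at most $2e^{-n\eta^2/2}$. The actual output therefore equals $S^\circ$ except with probability $4Te^{-n\eta^2/2}$. Its expected value is at least $1/2-4Te^{-n\eta^2/2}$. Averaging over the seed and subtracting $\mathbb Ef_v^\star$ proves the claim. ∎
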